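# A Note on the Number of Nominal Problems in Cardinality Constrained Robust Optimization When the Solver Accepts Polynomial Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

A robust 0–1 problem with $n$ items and an integer budget of uncertainty $\Gamma$ reduces to $\lceil (n-\Gamma)/2\rceil+1$ problems with linear objectives. We study how far this number can fall when the feasible set is accessible only through a solver that accepts objectives of degree $k\ge2$.

Suppose first that the objectives are fixed in advance and that their smallest optimal value must equal the robust optimum. Then $\lceil (n-\Gamma+2)/(k+1)\rceil$ problems are necessary in the worst case, and this is exact for $\Gamma=1$. We also find the exact number when $\Gamma$ is sufficiently large in terms of $k$ and $n-\Gamma\ge2$. In that range, quadratic objectives save nothing.

Adaptive randomized algorithms with constant success probability can do much better. For integer data, $O(\Gamma+\log^2 n)$ quadratic problems suffice in expectation. For every fixed $k$, however, $\Omega(\mu/\log^{k+1}\mu)$ problems are necessary, where $\mu=\min\{\Gamma,n-\Gamma\}$.

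**Keywords:** robust combinatorial optimization; oracle complexity; pseudo-Boolean optimization

## 1 Robust problem with a polynomial solver

Consider a nonempty feasible set $X\subset\{0,1\}^n$, costs $c_1,\dots,c_n$, deviations $d_1\ge\dots\ge d_n\ge d_{n+1}=0$, and an integer budget $1\le\Gamma\le n$. The robust problem of Bertsimas and Sim (2003) is

$$Z^*=\min_{x\in X}f(x),\qquad f(x)=c^\top x+\max_{|S|\le\Gamma}\sum_{j\in S}d_jx_j. \tag{1}$$

They proved that $Z^*=\min_l\min_{x\in X}G^l(x)$, where

$$G^l(x)=\Gamma d_l+c^\top x+\sum_{j=1}^l(d_j-d_l)x_j,\qquad l=1,\dots,n+1. \tag{2}$$

Park and Lee (2007) and Álvarez-Miranda et al. (2013) removed about $\Gamma$ of these $n+1$ nominal problems. Lee and Kwon (2014) observed that every second remaining index can be skipped, which leaves $\lceil (n-\Gamma)/2\rceil+1$ problems.

The factor two has a simple source: a line can lie above a concave sequence and touch it at two consecutive integers. A polynomial can touch it at more integers. We therefore ask what becomes of the factor two when the solver accepts polynomial objectives.

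A *solver of degree $k$* receives a real polynomial $q$ of degree at most $k$ and returns an arbitrary minimizer of $q$ over $X$. The data $c,d,\Gamma$ are known, and $X$ is accessible only through the solver. We consider two ways of using it.

1. A *list* consists of polynomials $q_1,\dots,q_N$ of degree at most $k$ such that $Z^*=\min_i\min_{x\in X}q_i(x)$ for every nonempty $X$. All the results above have this form. We write $N_k(n,\Gamma)$ for the length of a shortest list, in the worst case over $c$ and $d$.

2. An *adaptive algorithm* chooses each objective using earlier answers and random bits. For all integer data and every $X$, it must return an optimal solution of (1) with probability at least $1/2$. We write $R_k(n,\Gamma)$ for the least worst-case expected number of calls.

Later work skips further problems in (2) by using bounds or the structure of $X$ (Hansknecht et al., 2018; Büsing et al., 2023). Tan and Gao (2026) bound from below the number of dual parameter values in decompositions of min–max–min problems. The closest work on nonlinear objectives concerns quadratizations, which express a function as the minimum of a quadratic over auxiliary binary variables (Anthony et al., 2017; Boros et al., 2020). We know of no earlier study of $N_k$ or $R_k$ for $k\ge2$.

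For lists, we show that the factor two becomes a factor between $2\lfloor k/2\rfloor$ and $k+1$, and that both ends occur. For adaptive algorithms and fixed $k\ge2$, we show that the number of calls is $\min\{\Gamma,n-\Gamma\}$ up to factors polylogarithmic in $n$.

## 2 New Results

Let $\delta_l=d_l-d_{l+1}\ge0$ and $s_l=s_l(x)=x_1+\dots+x_l$, with $s_0=0$. The maximum in (1) is attained by the first $\Gamma$ items of $x$, or by all of them if there are fewer. Since $d_j=\sum_{l\ge j}\delta_l$, we have

$$f(x)=c^\top x+\sum_{l=1}^n\delta_l\min\{\Gamma,s_l\},\qquad G^t(x)=c^\top x+\sum_{l<t}\delta_ls_l+\sum_{l\ge t}\delta_l\Gamma. \tag{3}$$

We call $q$ a *majorant* if $q\ge f$ on $\{0,1\}^n$, and we call it *tight* at $x$ if $q(x)=f(x)$. By (3), each $G^t$ is a majorant. For $t\le n$, it is tight when $s_{t-1}\le\Gamma\le s_t$. The majorant $G^{n+1}$ is tight when $s_n\le\Gamma$.

Taking singletons for $X$ shows that a list is exactly a family of majorants of degree at most $k$, at least one of which is tight at each binary point.

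For $k\ge2$, put

$$m=n-\Gamma,\qquad \rho=k\bmod 2,\qquad U_k(m)=\left\lceil\frac{m-\rho}{k-\rho}\right\rceil+1.$$

Thus $U_2(m)$ is the bound of Lee and Kwon. We begin by constructing lists.

**Lemma 1.** *For $k\ge2$ and $m\ge2$, the following hold:*

1. $N_k(n,\Gamma)\le U_k(m)$.
2. *If $\Gamma=1$, then $N_k(n,1)\le\lceil (n+1)/(k+1)\rceil$.*

*Proof.* 1. Consider a window $W=\{t,\dots,t+w-1\}\cap\{1,\dots,n\}$, where $w$ is even or $t=\Gamma$. We construct a majorant of degree at most $w$ that is tight whenever $s_u=\Gamma$ for some $u\in W$.

For $l\in W$, let $I_l$ consist of the $w$ consecutive integers ending at $\Gamma+l-t$. Let $r_l$ be the polynomial of degree at most $w-1$ that interpolates $\min\{\Gamma,s\}$ on $I_l$, and put
$$p_l(s)=r_l(s)+C\prod_{i\in I_l}(i-s).$$
The product is positive for every $s\in\{0,\dots,l\}\setminus I_l$. If $w$ is even, it has an even number of factors, all of the same sign. If $t=\Gamma$, then $I_l$ ends at $l$, so all factors are positive. Hence, for large $C$, we have $p_l(s)\ge\min\{\Gamma,s\}$ on $\{0,\dots,l\}$, with equality on $I_l$. By (3),
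$$q(x)=c^\top x+\sum_{l<t}\delta_ls_l+\sum_{l\in W}\delta_lp_l(s_l)+\sum_{l\ge t+w}\delta_l\Gamma$$
is a majorant.

Suppose $s_u=\Gamma$ with $u\in W$. Then $s_l\le\Gamma$ for $l<t$, and $s_l\ge\Gamma$ for $l\ge t+w$. For $l\in W$, the value $s_l$ lies between $\Gamma$ and $\Gamma+l-u$, and hence in $I_l$. So $q$ is tight.

Every $x$ with $s_n>\Gamma$ has $s_u=\Gamma$ for some $u\in\{\Gamma,\dots,n-1\}$. Cover these $m$ indices by one window with $t=\Gamma$ and $w=k$, followed by windows of even length $k-\rho$. This takes $\lceil (m-\rho)/(k-\rho)\rceil$ windows in total. Adding $G^{n+1}$ completes the list.

2. Let $\lambda(x)$ be the first index $j$ with $x_j=1$, and let $\lambda(0)=n+1$. For $\Gamma=1$ we have $f(x)=c^\top x+d_{\lambda(x)}$. Split $\{1,\dots,n+1\}$ into $\lceil (n+1)/(k+1)\rceil$ intervals $\{t,\dots,u\}$ with $u-t\le k$. For each interval take
$$q(x)=c^\top x+d_1s_{t-1}+d_u+\sum_{l=t}^{u-1}\delta_l\Big(1-\prod_{j=t}^l(1-x_j)\Big).$$
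If $\lambda(x)<t$, then $q(x)\ge c^\top x+d_1$. Otherwise $q(x)=c^\top x+d_{\min\{\lambda(x),u\}}$. So $q$ is a majorant of degree at most $k$, and it is tight when $t\le\lambda(x)\le u$. □

An arbitrary list need not be organized by windows, and the next lemma assumes no such structure. Its last step is the degree argument of Alon and Füredi (1993). Boros et al. (2020) use a related product argument for quadratizations.

**Lemma 2.** *Let $k\ge1$. For every $c$, and every $d$ outside a finite union of proper linear subspaces, each list has length at least $(n-\Gamma+2)/(k+1)$.*

*Proof.* Fix $x_1=\dots=x_{\Gamma-1}=1$ and write $y=(x_\Gamma,\dots,x_n)$, keeping the original indices. Let $\lambda(y)$ be the first index $j$ with $y_j=1$, and let $\lambda(0)=n+1$. On this face of the cube, $f$ equals $d_{\lambda(y)}$ plus an affine function.

1. For a set $S$ of binary vectors $y$, let $V_S$ consist of all $(e_\Gamma,\dots,e_n)$ such that $y\mapsto e_{\lambda(y)}$ agrees on $S$ with a polynomial of degree at most $k$. Here $e_{n+1}=0$. Each $V_S$ is a linear subspace, and there are finitely many sets $S$. Assume that $(d_\Gamma,\dots,d_n)$ lies in no proper subspace of the form $V_S$.

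2. Let $q_1,\dots,q_N$ be a list, and let $S_i$ be the set of $y$ at which $q_i$ is tight. Then $V_{S_i}$ contains $(d_\Gamma,\dots,d_n)$, so it is the whole space. In particular, it contains the unit vectors. Hence there are polynomials $u_{i,l}$ of degree at most $k$ such that
$$u_{i,l}(y)=\begin{cases}1&\text{if }\lambda(y)=l,\\0&\text{otherwise}\end{cases}\qquad\text{for all }y\in S_i \tag{4}$$
and $l=\Gamma,\dots,n$. Put $u_{i,n+1}=1-\sum_{l=\Gamma}^nu_{i,l}$. Then (4) also holds for $l=n+1$.

3. Since $\sum_lu_{i,l}(0)=1$, we can choose for each $i$ an index $r_i$ with $u_{i,r_i}(0)\ne0$. Some $S_i$ contains $0$, and for this $i$, equation (4) forces $r_i=n+1$. Therefore
$$J=\{\Gamma,\dots,n\}\setminus\{r_1,\dots,r_N\}$$
has at least $n-\Gamma+2-N$ elements.

4. Let $P=\prod_iu_{i,r_i}$, so that $P(0)\ne0$. A nonzero $y$ supported on $J$ belongs to some $S_i$ and has $\lambda(y)\ne r_i$, so $P(y)=0$ by (4). On binary vectors supported on $J$, we thus have
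$$P(y)=P(0)\prod_{j\in J}(1-y_j).$$
Multilinear representations are unique, so $|J|\le\deg P\le kN$. This gives $n-\Gamma+2\le(k+1)N$. □

Lemma 2 uses only the points at which the polynomials are tight. For large budgets, the requirement that they lie above $f$ forces a longer list.

**Lemma 3.** *For $k\ge2$ and $m\ge2$, there is a number $\Gamma_0(m,k)$ such that $N_k(\Gamma+m,\Gamma)\ge U_k(m)$ whenever $\Gamma\ge\Gamma_0(m,k)$.*

*Proof.* Put $\alpha=km^{k-1}$ and $\pi(i)=\alpha(m-i)+i^k-m^k$. Let $h(i)=\pi(i)$ for $0\le i\le m$, and $h(i)=0$ for $i\ge m$. Take $c=0$ and
$$d_1=\dots=d_\Gamma=\alpha,\qquad d_{\Gamma+j}=h(j-1)-h(j)=\alpha-j^k+(j-1)^k\quad(1\le j\le m).$$
These deviations are positive and sorted. In particular, $h(i)>0$ for $i<m$.

For $Q\subset\{1,\dots,\Gamma\}$, let $x^Q$ be the binary vector whose zeros are exactly the positions in $Q$. Then
$$f(x^Q)=\alpha(\Gamma-|Q|)+h(0)-h(|Q|).$$
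Take a list of length $N$. We may assume $N\le m$, because $U_k(m)\le m+1$. Subtracting its members from $\alpha(\Gamma-|Q|)+h(0)$ gives polynomials $p_1,\dots,p_N$ of degree at most $k$ in the indicator vector of $Q$. They satisfy $\max_\nu p_\nu(Q)=h(|Q|)$.

1. We first pass to one variable. Choose $R\ge m+mk$ with $\pi(R)>0$. Color each $Q$ of size at most $m+mk$ by an index $\nu$ attaining the maximum. There are at most $m$ colors. Apply Ramsey's theorem once for each size. If $\Gamma$ is large enough in terms of $m$ and $k$, we obtain an $R$-element set $H$ within which the color depends only on $|Q|$.

   Following Minsky and Papert (1969), let $\bar p_\nu(i)$ be the average of $p_\nu$ over the $i$-element subsets of $H$. A product of $j$ distinct variables of $H$ has average $\binom ij/\binom Rj$, so $\bar p_\nu$ is a polynomial of degree at most $k$. We have $\bar p_\nu\le h$ on $\{0,\dots,R\}$. At every $i\le m+mk$, equality holds for some $\nu$.

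2. Among the $mk+1$ integers $m,\dots,m+mk$, one $\bar p_\nu$ has at least $k+1$ zeros. It vanishes identically, so it meets $h$ at none of $0,\dots,m-1$. The other $N-1$ polynomials must cover these integers.

3. Each $\pi-\bar p_\nu$ is nonnegative on $\{0,\dots,m\}$. It is not the zero polynomial, since $\bar p_\nu(R)\le0<\pi(R)$. It therefore has at most $k$ zeros, and $(N-1)k\ge m$.

   If $k$ is odd, it has at most $k-1$ zeros in $\{1,\dots,m-1\}$, because $k$ such zeros would give it opposite signs at $0$ and $m$. In that case $(N-1)(k-1)\ge m-1$.

For either parity, $N\ge U_k(m)$. □

These lemmas give our first main result.

**Theorem 1.** *For $k\ge2$ and $n-\Gamma\ge2$, with $\rho=k\bmod2$,*
$$\left\lceil\frac{n-\Gamma+2}{k+1}\right\rceil\le N_k(n,\Gamma)\le\left\lceil\frac{n-\Gamma-\rho}{k-\rho}\right\rceil+1.$$
*The left inequality is an equality for $\Gamma=1$. The right inequality is an equality for $\Gamma\ge\Gamma_0(n-\Gamma,k)$.*

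*Proof.* The inequalities are Lemma 2 and the first part of Lemma 1. The cases of equality follow from the second part of Lemma 1 and from Lemma 3. □

In particular, the bound of Lee and Kwon is the best bound in terms of $n-\Gamma$ even for quadratic lists.

We now turn to adaptive algorithms and assume that the data are integers. Put $B=\Gamma d_1+\sum_j(|c_j|+d_j)$, so that $|G^l(x)|\le B$ for all $l$ and all binary $x$. For $L\subset\{1,\dots,n\}$, let $\lambda_L(x)$ be the first index $l\in L$ with $x_l=1$, if there is one. For $l\in L$, define
$$g_L(l)=\min\{G^l(x):x\in X,\ \lambda_L(x)=l\},$$
where $\min\emptyset=\infty$.

A quadratic objective can let each $x$ select its own index $l$ in (2). We use geometric weights to single out the first nonzero variable, a device familiar from threshold circuits (Beigel, 1994).

**Lemma 4.** *Let $A\subset L$, and let $\tau$ be an integer with $|\tau|\le B$. One quadratic call either shows that $g_L(l)\ge\tau$ for all $l\in A$, or finds $l\in A$ and $x\in X$ with $G^l(x)=g_L(l)<\tau$.*

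*Proof.* Put $a_l(x)=2(G^l(x)-\tau)+1$ for $l\in A$, and $a_l(x)=1$ for $l\in L\setminus A$. With $M=4B+2$, minimize
$$q(x)=\sum_{l\in L}M^{n-l}\,x_l\,a_l(x).$$
Each $a_l(x)$ is an odd integer of absolute value at most $M-1$. If $x$ has no item in $L$, then $q(x)=0$. If $\lambda_L(x)=l$, then
$$\big|q(x)-M^{n-l}a_l(x)\big|\le M^{n-l}-1. \tag{5}$$
Hence $q(x)<0$ exactly when $l=\lambda_L(x)$ exists, belongs to $A$, and satisfies $G^l(x)<\tau$. A nonnegative minimum therefore gives the first alternative.

Otherwise, let $x$ be the returned minimizer and let $l=\lambda_L(x)$. Suppose $x'\in X$ has $\lambda_L(x')=l$ and $G^l(x')<G^l(x)$. Then $a_l(x')\le a_l(x)-2$, and (5) gives $q(x')<q(x)$, a contradiction. So $G^l(x)=g_L(l)$. □

The selected index is correct if it is the $\Gamma$th or the $(\Gamma+1)$st item of $x$. A random set $L$ achieves this with probability of order $1/\Gamma$. To search many such sets, we combine the randomized optimization technique of Chan (1999) with nested samples, as in skip lists (Pugh, 1990).

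**Lemma 5.** *Let $0<\varepsilon<1$ and $T=\lceil\frac e2(\Gamma+1)\ln\frac1\varepsilon\rceil$. For integer data, an optimal solution of (1) can be found with probability at least $1-\varepsilon$ using an expected number of quadratic calls of at most*
$$1+T+2(1+\ln T)(\lceil\log_2n\rceil+1).$$

*Proof.* First minimize $G^{n+1}$ over $X$. Keep the minimizer as the incumbent and its value as $\tau$. Whenever a call of Lemma 4 *succeeds*, meaning that it finds $l$ and $x$, replace the incumbent by $x$ and $\tau$ by $G^l(x)$. The robust cost of the incumbent is always at most $\tau$.

Let $H=\lceil\log_2n\rceil$. Perform $T$ rounds of the following form.

(a) Draw $L$ by including each index independently with probability $p=1/(\Gamma+1)$. Apply Lemma 4 with $A=L$. If the call fails, end the round.

(b) Otherwise, draw $L=A_0\supset A_1\supset\dots\supset A_H$, keeping each element independently with probability $1/2$ at each step. For $i=H,H-1,\dots,0$, apply Lemma 4 with $A=A_i$ repeatedly until a call fails.

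Let $v_t$ be the value of $\min_{l\in L}g_L(l)$ in round $t$. After that round, $\tau$ is the minimum of its initial value and $v_1,\dots,v_t$.

1. We prove correctness. Fix an optimal $x^*$. If it has at most $\Gamma$ items, the initial value of $\tau$ is $Z^*$. Otherwise, let $j_1<\dots<j_{\Gamma+1}$ be its first items. Both $G^{j_\Gamma}$ and $G^{j_{\Gamma+1}}$ are tight at $x^*$, and
$$\Pr\big[\lambda_L(x^*)\in\{j_\Gamma,j_{\Gamma+1}\}\big]=p(1-p)^{\Gamma-1}+p(1-p)^\Gamma\ge\frac2{e(\Gamma+1)}.$$
With probability at least $1-\varepsilon$, this event occurs in some round. Then the final $\tau$ is at most $Z^*$, and the incumbent is optimal.

2. We count the calls in one execution of (b). The successful calls at stage $i$ return distinct indices. At stage $H$, their expected number is at most $\mathbb E|A_H|\le1$.

   At a stage $i<H$, each returned index has a smaller value of $g_L$ than every element of $A_{i+1}$. Sort $A_i$ by $g_L$, breaking ties by index. All returned indices precede the first element kept in $A_{i+1}$, if any. Their expected number is thus at most $\sum_{j\ge1}2^{-j}=1$.

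   Each stage also has one failed call. So (b) takes at most $2(H+1)$ calls in expectation, whatever happened before it.

3. Round $t$ reaches (b) only if $v_t$ is smaller than all of $v_1,\dots,v_{t-1}$. These variables are independent and identically distributed, so this has probability at most $1/t$. Summing over $t$ gives the bound. □

For fixed $\Gamma$, Lemma 5 uses $O(\log n)$ quadratic calls, whereas quadratic lists need about $n/3$ or more. We next show that the dependence on $\Gamma$ is nearly optimal for every fixed degree when $\Gamma\le n/2$. The following is a standard adversary argument, in the spirit of the hiding sets of Kaibel and Weltge (2015).

**Lemma 6.** *Fix integer data and nonempty sets $X_0,Y\subset\{0,1\}^n$ with $f(y)<f(x)$ for all $y\in Y$ and $x\in X_0$. Let $K\ge1$. Suppose that every polynomial of degree at most $k$ that is nonnegative on $X_0$ is negative at no more than $K$ points of $Y$. Then $R_k(n,\Gamma)\ge(|Y|/2-1)/K$.*

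*Proof.* Let the solver break ties by a fixed order in which $X_0$ comes first. Fix the random bits, and suppose that the algorithm makes $t$ calls on $X_0$.

For $y\in Y$, its run on $X_0\cup\{y\}$ is identical unless one of these $t$ objectives satisfies $q(y)<\min_{X_0}q$. Each objective does so for at most $K$ points $y$. Since $y$ is the unique optimum of $X_0\cup\{y\}$, the algorithm is correct on at most $Kt+1$ of these instances. Averaging over the random bits gives $K\,\mathbb Et+1\ge|Y|/2$. □

To apply Lemma 6, we use the deviations to prescribe an arbitrary pattern of good and bad solutions. The solutions themselves are described by only logarithmically many bits, so polynomials of low degree can follow few such patterns.

**Lemma 7.** *Let $\mu=\min\{\Gamma,n-\Gamma\}\ge16$, let $b=2^a$ be the largest power of two not exceeding $\mu/2$, and let $D=\sum_{j=0}^k\binom{3a}j$. The assumptions of Lemma 6 can be met with $|Y|\ge b/2$ and $K=(a+1)D+1$, using integer data between $0$ and $n^2$.*

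*Proof.* 1. We construct the data. For $\sigma=(\sigma_0,\dots,\sigma_{b-1})\in\{0,1\}^b$, put
$$e_j=2j-1+\sigma_j-\sigma_{j-1},\qquad j=1,\dots,b-1.$$
Since $e_{j+1}-e_j=2+\sigma_{j+1}-2\sigma_j+\sigma_{j-1}\ge0$, we have $0\le e_1\le\dots\le e_{b-1}\le2b$. Use three consecutive blocks of items:

   - The first has $\Gamma$ items of cost $0$ and deviation $2b$.
   - The second has $b-1$ items of cost $0$ and deviations $2b-e_1,\dots,2b-e_{b-1}$.
   - The third has $2a$ items of deviation $0$ and costs $1,2,\dots,2^{2a-1}$.

   They fit because $b-1+2a\le2b\le n-\Gamma$. Any remaining items have zero data and are never selected.

2. We construct solutions $x^0,\dots,x^{b-1}$ that do not depend on $\sigma$. In the first block, fix disjoint groups of sizes $1,2,\dots,2^{a-1}$. The solution $x^i$ selects the whole first block except for the groups given by the binary expansion of $i$. It selects the whole second block. In the third block, it selects the items of total cost $i^2$.

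   The first $\Gamma$ items of $x^i$ are $\Gamma-i$ items of the first block and the first $i$ items of the second. Therefore
$$f(x^i)=i^2+2b\Gamma-\sum_{j=1}^ie_j=2b\Gamma+\sigma_0-\sigma_i. \tag{6}$$

3. We count sign patterns. Each coordinate of $x^i$ is an affine function of the $3a$ binary digits of $i$ and $i^2$. So the functions $i\mapsto q(x^i)$ with $\deg q\le k$ form a vector space of dimension at most $D$.

   Let $\mathcal F$ be the family of sets $\{i:q(x^i)<0\}$. The negativity sets of a function space of dimension at most $D$ have VC dimension at most $D$ (Dudley, 1978). By the lemma of Sauer (1972),
$$|\mathcal F|\le\sum_{j\le D}\binom bj\le(b+1)^D\le2^{K-1}.$$

4. Choose $\sigma$ uniformly at random, and let $I=\{i:\sigma_i=1\}$. The probability that $I$ contains a member of $\mathcal F$ with more than $K$ elements is at most $2^{K-1}2^{-K-1}=1/4$. Also $\Pr[|I|<b/2]\le1/2$ and $\Pr[|I|=b]=2^{-b}<1/4$. Hence some $\sigma$ avoids all three events.

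   For this $\sigma$, take $Y=\{x^i:i\in I\}$ and $X_0=\{x^i:i\notin I\}$. Equation (6) gives the condition on $f$. If $q$ is nonnegative on $X_0$, its set in $\mathcal F$ lies in $I$, and so has at most $K$ elements. □

We can now state our second main result.

**Theorem 2.** *For all $n\ge2$ and $1\le\Gamma\le n$,*
$$R_2(n,\Gamma)=O\big(\Gamma+\log(\Gamma+1)\log n\big).$$
*Moreover, there is an absolute constant $C$, and for each $k\ge2$ a constant $\gamma_k>0$, such that whenever $\mu=\min\{\Gamma,n-\Gamma\}\ge32$,*
$$\gamma_k\,\frac{\mu}{\log^{k+1}\mu}\le R_k(n,\Gamma)\le C(\mu+\log\mu\,\log n).$$

*Proof.* The first statement is Lemma 5 with $\varepsilon=1/2$. It gives the upper bound on $R_k$ when $\Gamma\le n-\Gamma$. Otherwise, use the list of Lee and Kwon.

For the lower bound, Lemmas 6 and 7 give $R_k\ge(b/4-1)/K$. Here $b>\mu/4$, so $b/4-1\ge\mu/32$. For fixed $k$, we have $K=O(\log^{k+1}\mu)$. □

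For comparison, an elementary example shows that linear calls cannot achieve the first bound. Always select $\Gamma-1$ items of large deviation. Form $r=\lfloor(n-\Gamma+1)/2\rfloor\ge2$ pairs from the other items, and give both items of pair $j$ cost $-j$ and deviation $2j$. Let $Y$ consist of the solutions that add one pair, and let $X_0$ consist of those that add two items from different pairs $j,j'$.

All points of $Y$ have the same robust cost, and a point of $X_0$ costs $|j-j'|$ more. The sum of two distinct points of $Y$ is also a sum of two points of $X_0$. Lemma 6 therefore applies with $k=K=1$, and $R_1\ge r/2-1$.

Table 1 collects the bounds.

**Table 1:** Worst-case number of calls, with list lengths for $n=100$ and $\Gamma=10$

| Source | Method | Degree | Number of calls | Example |
|---|---|---|---|---|
| Bertsimas and Sim (2003) | list | 1 | $n+1$ | 101 |
| Lee and Kwon (2014) | list | 1 | $\lceil\frac{n-\Gamma}2\rceil+1$ | 46 |
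| Theorem 1 | best list | 2 | $\lceil\frac{n-\Gamma+2}3\rceil$ to $\lceil\frac{n-\Gamma}2\rceil+1$ | 31 to 46 |
| Theorem 1 | best list | 4 | $\lceil\frac{n-\Gamma+2}5\rceil$ to $\lceil\frac{n-\Gamma}4\rceil+1$ | 19 to 24 |
| Theorem 2 ($\mu\ge32$) | adaptive, randomized | fixed $k\ge2$ | $\Omega(\mu/\log^{k+1}\mu)$ to $O(\mu+\log\mu\log n)$ | |

## 3 Concluding Remarks

A solver of fixed degree shortens the list of Lee and Kwon by at most a constant factor in the worst case. With adaptive calls and a fixed budget, degree two already gives an exponential reduction. When $\Gamma$ is a fixed fraction of $n$, no fixed degree saves more than a polylogarithmic factor.

These are statements about calls to a black-box solver. A quadratic problem may be much harder than a linear one, and the coefficients in Lemma 4 have $O(n\log(B+2))$ bits. We have not determined $N_k$ exactly for budgets between $1$ and the very large number $\Gamma_0$, nor closed the logarithmic gaps in Theorem 2.

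Finally, randomness can be removed at a cost that depends on the size of the data. Take $\varepsilon=n^{-\Gamma-1}$ in Lemma 5, and apply a union bound over the choices of $j_1,\dots,j_{\Gamma+1}$. It follows that some fixed family of $O(\Gamma^2\log n)$ sets $L$ works for every $x^*$. For each set, bisection on $\tau$ can replace step (b). Thus $O(\Gamma^2\log n\,\log(B+2))$ quadratic calls suffice deterministically for integer data.
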